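# Accelerating the convergence of the EM algorithm to any order at degenerate maxima of analytic likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

The ε-accelerated EM algorithm of Kuroda and Sakakihara [2006. Accelerating the convergence of the EM algorithm using the vector ε algorithm. Comput. Statist. Data Anal. 51, 1549–1561] extrapolates consecutive EM iterates without using the model or changing the EM sequence. Its theory requires linear convergence, and it can fail to accelerate when the observed information is singular. We propose a "kernel-accelerated EM algorithm" that uses the same kind of input and attains every order of acceleration. Consider an EM limit that is a local maximum, at which the log-likelihood, the $Q$ function and the EM map are real analytic and the complete-data information is nonsingular. For every $K$, a fixed number of consecutive iterates near this point turns an error $e$ into an error at most $e^K$. The error is the distance to the set of maximizers. Nothing is assumed about the observed information or identifiability. With a slowly growing number of iterates, a single rule converges faster than every power of the iteration count in all these models. The number of iterates required is not explicit in general, and the rule needs extended precision and an auxiliary nonconvex minimization.

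*Keywords:* EM algorithm; Acceleration of convergence; Vector extrapolation; Singular information matrix; Sublinear convergence

## 1. Introduction

The speed of the EM algorithm of Dempster et al. (1977) is governed by the fraction of missing information. When the observed information is singular, this fraction equals one in some direction, and the error may decay only like a power of the iteration count. This happens in overfitted mixtures (Dwivedi et al., 2020), and even in a $2\times2$ table with partially classified observations.

Kuroda and Sakakihara (2006) applied the vector ε algorithm of Wynn (1962) to the EM sequence. Their formula is the same for every model, and it leaves the EM sequence untouched. They proved acceleration for linearly convergent scalar sequences. Wang et al. (2008) studied the linearly convergent vector case, and Kuroda et al. (2015) added restarts. These results leave open whether an accelerator that only reads the iterates can work in the singular models where EM is slowest.

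No transformation accelerates all logarithmically convergent sequences (Delahaye and Germain-Bonne, 1982). Positive results are known for scalar fixed point sequences (Sablonnière, 1991; Graça, 2002), and for vector sequences with a prescribed form of asymptotic expansion (Osada, 1992). Other work changes the iteration itself. Davis et al. (2024) obtained nearly linear convergence under fourth-order growth by inserting long gradient steps. Wang et al. (2026) obtained local linear convergence of gradient methods for overparameterized Gaussian mixtures. We know of no earlier extrapolation theorem that covers arbitrary degenerate analytic maxima in several variables.

In this paper, we show that consecutive iterates suffice for acceleration to any order near a local maximum of an analytic model with nonsingular complete-data information. The difficulty is that the iterates need not determine the EM map, even approximately, since they may lie on or very near an unknown subvariety. We prove that they always determine it on an almost invariant set. The ascent property then forces this set to contain an almost stationary point.

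Section 2 describes the extrapolation, and Section 3 combines it with the EM algorithm. Section 4 gives the convergence theorems. Section 5 applies them to contingency tables and normal models. The proofs are in the appendices.

## 2. The kernel extrapolation algorithm

Let $\theta_0,\dots,\theta_n$, $n\ge2$, be vectors in $\mathbb R^d$, which we call a *window*. Put $u_s=\theta_{s+1}-\theta_s$ for $0\le s<n$. With $[x]^{-1}=x/\|x\|^2$, the vector ε formula is

$$\dot\theta=\theta_1+\left[[u_1]^{-1}-[u_0]^{-1}\right]^{-1}.\tag{1}$$

It is an affine combination of the iterates, with coefficients determined by the scalar products $\langle u_s,u_{s'}\rangle$. Our extrapolation also has this form.

Set

$$\rho=\|u_0\|,\qquad R=\rho^{1/n},\qquad\sigma=\rho^n,$$

and let $B$ be the open ball with center $\theta_0$ and radius $R$. If $\rho=0$, or if the window is not contained in $B$, we return $\hat\theta=\theta_0$. Otherwise define on $B$ the kernel

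$$k(x,z)=\left(1-R^{-2}\langle x-\theta_0,z-\theta_0\rangle\right)^{-1}.$$

Let $\mathcal H$ be its reproducing kernel Hilbert space, write $k_z=k(\cdot,z)$, and put

$$\Lambda(z)=\min_{w\in\mathbb R^n}\left\{\Big\|k_z-\sum_{s<n}w_sk_{\theta_s}\Big\|_{\mathcal H}^2+\Big\|\sum_{s<n}w_su_s\Big\|^2+\sigma^2\|w\|^2\right\}.\tag{2}$$

The vector $\sum w_su_s$ predicts the step that the iteration would take from $z$. The other two terms measure how far this prediction can be trusted. Solving for $w$ gives

$$\Lambda(z)=k(z,z)-b(z)^T\Gamma^{-1}b(z),\tag{3}$$

where

$$b_s(z)=k(z,\theta_s),\qquad\Gamma_{ss'}=k(\theta_s,\theta_{s'})+\langle u_s,u_{s'}\rangle+\sigma^2\delta_{ss'}.$$

The rational function $\Lambda$ is positive on $B$ and tends to infinity at its boundary. The *kernel extrapolant* is any $\hat\theta\in B$ such that

$$\Lambda(\hat\theta)\le2\min_{z\in B}\Lambda(z).\tag{4}$$

Projecting $z$ onto the affine hull of $\theta_0,\dots,\theta_{n-1}$ preserves $b(z)$ and does not increase $k(z,z)$. We may therefore search in this hull. The computation consists of $O(n^2d)$ operations and a global minimization in at most $n-1$ variables, whose only data are the numbers $\langle u_s,u_{s'}\rangle$.

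The last two terms of Eq. (2) are the objective of regularized reduced rank extrapolation (Smith et al., 1987; Scieur et al., 2016). The first is the usual error functional of kernel interpolation. Oates et al. (2024) used kernels to extrapolate in a known discretization parameter. Here the point at which to extrapolate is itself unknown.

## 3. The kernel-accelerated EM algorithm

Let $\ell(\theta)$ be the log-likelihood of the observed data. Let $Q(\theta|\theta')$ be the expected complete-data log-likelihood, given the observed data and $\theta'$. Write

$$M(\theta')=\arg\max_\theta Q(\theta|\theta'),\qquad U(\theta)=M(\theta)-\theta.$$

The algorithm has the following steps.

*E-step:* Form $Q(\theta|\theta^{(t)})$.

*M-step:* Set $\theta^{(t+1)}=M(\theta^{(t)})$.

*Kernel acceleration:* Once the window $\theta^{(t)},\dots,\theta^{(t+n)}$ is available, compute its extrapolant $\hat\theta^{(t)}$ from Eq. (4).

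The extrapolants are not fed back into the E- and M-steps. We analyze them under the following condition. Throughout, $c$ and $C$ are positive constants that may change from line to line.

**Condition (A).** The functions $\ell$ and $M$ are real analytic in a neighborhood of $\theta^*\in\mathbb R^d$. The point $\theta^*$ is a local maximizer of $\ell$ and a fixed point of $M$. Near $\theta^*$,

$$\ell(M(\theta))-\ell(\theta)\ge c\|U(\theta)\|^2,\qquad\|\nabla\ell(\theta)\|\le C\|U(\theta)\|.\tag{5}$$

For EM, Eq. (5) follows from the other requirements if $Q$ is analytic near $(\theta^*,\theta^*)$ and the complete-data information $-\nabla_1^2Q(\theta^*|\theta^*)$ is positive definite. Indeed, Jensen's inequality gives

$$\ell(\theta')-\ell(\theta)\ge Q(\theta'|\theta)-Q(\theta|\theta),$$

with equality at $\theta'=\theta$. Hence $\nabla\ell(\theta)=\nabla_1Q(\theta|\theta)$. Since $\nabla_1Q(M(\theta)|\theta)=0$, local strong concavity of $Q(\cdot|\theta)$ gives the first inequality in Eq. (5). Lipschitz continuity of $\nabla_1Q$ gives the second.

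Condition (A) places no restriction on the rank of the observed information $-\nabla^2\ell(\theta^*)$, and the maximum need not be isolated.

## 4. Convergence of the kernel-accelerated EM algorithm

Fix a small closed ball about $\theta^*$ on which $\ell\le\ell(\theta^*)$. Let $\Theta^*$ be the set of points of this ball where equality holds, and define the error

$$e(\theta)=\operatorname{dist}(\theta,\Theta^*).$$

For an isolated maximum, $e(\theta)=\|\theta-\theta^*\|$ near $\theta^*$. By the inequality of Łojasiewicz (1963), analyticity provides a number $\kappa\in(0,1/2]$ such that, near $\theta^*$,

$$\{\ell(\theta^*)-\ell(\theta)\}^{1-\kappa}\le C\|\nabla\ell(\theta)\|.\tag{6}$$

The main result allows small errors in the EM steps.

**Theorem 1.** *For all positive integers $d,K$ and all $\kappa\in(0,1/2]$, there is an integer $n_0(d,\kappa,K)$ with the following property. Suppose that Condition (A) and Eq. (6) hold. Then there is $\eta>0$, depending on the model and on $K$, such that*

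$$e(\hat\theta)\le\min\{\rho^K,\ e(\theta_0)^K\}\tag{7}$$

*for every window with $n\ge n_0(d,\kappa,K)$, $\|\theta_0-\theta^*\|\le\eta$, $R\le\eta$ and*

$$\sum_{s<n}\|\theta_{s+1}-M(\theta_s)\|^2\le\sigma^2.\tag{8}$$

**Proof.** See Appendix B.

For fixed $n\ge n_0$ and exact EM steps, the hypotheses hold for every $\theta_0$ close enough to $\theta^*$. There are no exceptional starting points, and no linear independence of the steps is required.

Letting the window grow removes the need to know $n_0$.

**Corollary 2.** *Suppose that Condition (A) and Eq. (6) hold.*

*(i) Let an EM sequence converge to $\theta^*$, and compute $\hat\theta^{(t)}$ with $n=2+\lfloor\sqrt{\log t}\rfloor$. Then $\hat\theta^{(t)}\to\theta^*$. For every $K$ and all sufficiently large $t$,*

$$e(\hat\theta^{(t)})\le\min\{t^{-K},\ e(\theta^{(t)})^K\}.$$

*(ii) Fix $K\ge2$ and $n\ge n_0(d,\kappa,K)$. Let $z_{j+1}$ be the extrapolant of $n$ EM steps started at $z_j$. If $z_0$ is close enough to $\theta^*$, then $z_j$ converges to a point of $\Theta^*$, and $e(z_{j+1})\le e(z_j)^K$.*

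**Proof.** See Appendix B.

Thus one rule, with no tuning constants, reaches accuracy $\delta$ from $\delta^{-o(1)}$ unmodified EM iterations in every model covered by part (i). EM itself can require a positive power of $1/\delta$. With the restarts of part (ii), $O(\log\log(1/\delta))$ EM steps suffice locally.

For sublinearly convergent sequences, the window length can be bounded independently of the number of parameters.

**Theorem 3.** *Suppose that Condition (A) and Eq. (6) hold, and let $m$ be the dimension of the null space of $\nabla^2\ell(\theta^*)$. Let an EM sequence converge to $\theta^*$ with nonzero steps satisfying*

$$\|U(\theta^{(t+1)})\|\big/\|U(\theta^{(t)})\|\to1.\tag{9}$$

*(i) For each fixed $n\ge n_0(m,\kappa,K)$, we have $e(\hat\theta^{(t)})\le e(\theta^{(t)})^K$ for all sufficiently large $t$.*

*(ii) If $m=1$ and $\|U(\theta)\|\ge c\|\theta-\theta^*\|^\gamma$ near $\theta^*$, then for each fixed $n>\gamma$,*

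$$\|\hat\theta^{(t)}-\theta^*\|=O\left(\|\theta^{(t)}-\theta^*\|^{\,n/\gamma-1}\right).$$

**Proof.** See Appendix B.

For given $m$, $\kappa$ and $K$, an extrapolation in part (i) therefore costs $O(d)$ operations, as Eq. (1) does, plus a minimization of fixed size.

## 5. Examples

We consider the two types of data studied by Kuroda and Sakakihara (2006).

**Example 1** (*Incomplete contingency tables*). Suppose that a fraction $\nu_j>0$ of the observations is known only to lie in a set $E_j$ of cells. We discard cells that belong to no $E_j$, since EM gives them probability zero after one step. The EM update is

$$p_i\mapsto p_ig_i(p),\qquad g_i(p)=\sum_{j:\,i\in E_j}\frac{\nu_j}{p(E_j)}.$$

From any positive initial value, it converges to a maximum likelihood estimate (MLE) $p^*$ (Csiszár and Tusnády, 1984; Vardi et al., 1985). The MLEs are the maximizers over $p\ge0$ of

$$\ell=\sum_j\nu_j\log p(E_j)-\sum_ip_i.$$

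Use the coordinates $p_i=\theta_i^2$. Since all $p^*(E_j)$ are positive, $\ell$ and $M_i(\theta)=\theta_i\sqrt{g_i}$ are analytic near $\theta^*$, even if some $p_i^*$ vanish. Jensen's inequality and differentiation give

$$\ell(M(\theta))-\ell(\theta)\ge\sum_ip_i(g_i\log g_i-g_i+1)\ge\sum_ip_i(\sqrt{g_i}-1)^2=\|U(\theta)\|^2,$$

$$\partial\ell/\partial\theta_i=2(\sqrt{g_i}+1)\,U_i(\theta).$$

Hence Condition (A) holds. In these coordinates, Corollary 2(i) applies to every such table and every positive initial value.

In particular, take a $2\times2$ table with four observations. One is in cell $(1,1)$, one is in cell $(2,2)$, one is known only to be in row 1, and one is known only to be in column 2. The MLE of $(p_{11},p_{12},p_{22})$ is $p^*=(\frac12,0,\frac12)$. From $(\frac13,\frac13,\frac13)$, EM keeps $p_{11}=p_{22}$ and maps $p_{12}$ to $p_{12}/(1+p_{12})$. With $a=(-\frac12,1,-\frac12)$, the EM iterates and their ε extrapolants are exactly

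$$p^{(t)}=p^*+\frac{a}{t+3},\qquad\dot p^{(t)}=p^*+\frac{a}{2(t+4)}.$$

The ε formula only halves the error asymptotically.

Here Eq. (9) holds. All $g_i(p^*)$ equal one and $\ell$ is strongly concave in $p$ near $p^*$, so $m=1$ and

$$c\|\theta-\theta^*\|^4\le\ell(\theta^*)-\ell(\theta)\le\sum_i(g_i-1)(p_i^*-p_i)\le C\|U(\theta)\|\,\|\theta-\theta^*\|.$$

Theorem 3(ii) applies with $\gamma=3$. For every fixed $n>3$, the kernel extrapolant has error $O(t^{-(n-3)/6})$.

**Example 2** (*Incomplete normal data and normal mixtures*). In the unrestricted versions of these models, the complete data form a regular exponential family. Suppose that EM converges to a local maximum with positive definite covariance matrices and, for a mixture, positive weights. Then $\ell$, $Q$ and $M$ are analytic there, and the complete-data information is positive definite. Corollary 2(i) applies even if fitted components coincide or the pattern of missing values leaves parameters unidentified.

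## 6. Concluding remarks

Under Condition (A), however degenerate the maximum is, a bounded number of consecutive EM iterates locates a maximizer to any prescribed order. Neither derivatives nor likelihood values are needed. The proofs use only Condition (A), so they also cover other analytic ascent algorithms that satisfy Eq. (5).

The result has limits. When the maximum is not isolated, the rates concern the distance to $\Theta^*$, not to the particular EM limit. The proof of Theorem 1 gives no numerical value for $n_0$. The tolerance in Eq. (8) corresponds to about $n\log_{10}(1/\rho)$ digits, and Eq. (4) is a nonconvex problem. We have not tested the method numerically, and we make no claim about running times in ordinary precision. An explicit bound for $n_0(m,\kappa,K)$ when $m\ge2$ remains to be found.

## Appendix A

We give four lemmas. The first is the standard finite length argument; see Absil et al. (2005).

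**Lemma 4.** *Assume Condition (A) and Eq. (6). There is a function $\psi\ge0$ such that, near $\theta^*$,*

$$\|U(\theta)\|\le\psi(\theta)-\psi(M(\theta)),\quad\psi(\theta)\le C\|U(\theta)\|^\kappa,\quad|\psi(\theta)-\psi(\theta')|\le C\|\theta-\theta'\|^\kappa.\tag{10}$$

*For $\theta$ close enough to $\theta^*$, the EM sequence from $\theta$ has length at most $\psi(\theta)$ and converges to a fixed point in $\Theta^*$. Moreover,*

$$c\|U(\theta)\|\le e(\theta)\le C\|U(\theta)\|^\kappa.\tag{11}$$

**Proof.** Put $f=\ell(\theta^*)-\ell\ge0$. Eqs. (5) and (6) give $f^{1-\kappa}\le C\|U\|$. If $f(\theta)=0$, then Eq. (5) forces $U(\theta)=0$. Otherwise concavity gives

$$f(\theta)^\kappa-f(M(\theta))^\kappa\ge\kappa f(\theta)^{\kappa-1}\{f(\theta)-f(M(\theta))\}\ge c\|U(\theta)\|.$$

Thus a constant multiple $\psi$ of $f^\kappa$ satisfies Eq. (10).

Summing the first inequality in Eq. (10) bounds the length of the sequence and keeps it near $\theta^*$. At its limit $U=0$, and hence $f=0$. This proves the upper bound in Eq. (11). The lower bound holds because $U$ is Lipschitz and vanishes on $\Theta^*$ near $\theta^*$. □

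Expanding the kernel shows that $\mathcal H$ consists of the real series $F(z)=\sum_\alpha F_\alpha(z-\theta_0)^\alpha$ for which

$$\|F\|_{\mathcal H}^2=\sum_\alpha F_\alpha^2R^{2|\alpha|}\frac{\alpha!}{|\alpha|!}<\infty.$$

If $\|F\|_{\mathcal H}\le1$, the Cauchy–Schwarz inequality gives $|F|\le2$ on the complex ball of radius $R/2$ about $\theta_0$. Consequently $F$ is $8/R$-Lipschitz on the ball of radius $R/4$. Define

$$P(z)=\sup\Big\{|F(z)|:\ \|F\|_{\mathcal H}^2+\sigma^{-2}\sum_{s<n}F(\theta_s)^2\le1\Big\}.\tag{12}$$

**Lemma 5.** *Assume Condition (A). Let the window lie in $B$ and satisfy Eq. (8), with $\|\theta_0-\theta^*\|$ and $R$ below a sufficiently small constant independent of $n$. Then*

$$\|U(\hat\theta)\|\le8\{\|U(z)\|+P(z)\}\qquad\text{for all }z\in B.$$

**Proof.** Cauchy's estimates for the components of $U$ give $\sum_i\|U_i\|_{\mathcal H}^2\le\|U(\theta_0)\|^2+CR^2\le1$. By the reproducing property and Eq. (8), every $w$ satisfies

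$$\Big\|U(z)-\sum w_su_s\Big\|\le\Big\|k_z-\sum w_sk_{\theta_s}\Big\|_{\mathcal H}+\sigma\|w\|.\tag{13}$$

Hence $\|U(z)\|\le\sqrt{3\Lambda(z)}$.

In $\mathcal H\oplus\mathbb R^n$, consider the subspace of vectors $(\sum w_sk_{\theta_s},\sigma w)$. Its orthogonal complement consists of the vectors $(F,-\sigma^{-1}(F(\theta_s))_{s<n})$. Computing the distance from $(k_z,0)$ to this subspace gives

$$P(z)^2=\min_w\Big\{\Big\|k_z-\sum w_sk_{\theta_s}\Big\|_{\mathcal H}^2+\sigma^2\|w\|^2\Big\}.$$

For the minimizing $w$, Eq. (13) gives $\|\sum w_su_s\|\le\|U(z)\|+\sqrt2P(z)$. Therefore $\sqrt{\Lambda(z)}\le\|U(z)\|+3P(z)$. By Eq. (4), $\|U(\hat\theta)\|\le\sqrt{6\Lambda(z)}$, and the result follows. □

Next let $\mathbb F$ be a field of characteristic zero, complete for a nontrivial valuation $v:\mathbb F\to\mathbb R\cup\{\infty\}$. Put $\mathcal O=\{v\ge0\}$. The valuation of a vector is the least valuation of its components.

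The Tate algebra $A=\mathbb F\langle X_1,\dots,X_m\rangle$ consists of the power series whose coefficients tend to zero. Its elements are bounded Lipschitz functions on $\mathcal O^m$. If $G$ has coefficients in $\mathcal O$, then

$$v(G(X)-G(X'))\ge v(X-X').\tag{14}$$

We use the following facts (Bosch et al., 1984, Chapters 5–7). The ring $A$ is Noetherian, and every prime ideal is an intersection of maximal ideals. For a maximal ideal $\mathfrak m$, the field $L=A/\mathfrak m$ is finite over $\mathbb F$, and the completion of $A$ at $\mathfrak m$ equals that of $\mathbb F[X]$ at $\mathfrak m\cap\mathbb F[X]$. In characteristic zero, Taylor expansion identifies this completion with $L[[X-\xi]]$, where $\xi$ is the image of $X$ in $L^m$.

The next lemma is the analytic form of the approximation theorem of Greenberg (1966). We claim no novelty for it and include a proof for completeness.

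**Lemma 6.** *Let $Z\subset\mathcal O^m$ be the common zero set of finitely many $G_i\in A$. For every $a$ there is $b$ such that, if $X\in\mathcal O^m$ and all $v(G_i(X))\ge b$, then $v(X-X')\ge a$ for some $X'\in Z$.*

**Proof.** Otherwise there are points $X^{(j)}$ with $G_i(X^{(j)})\to0$ for which no such $X'$ exists. Fix a nonprincipal ultrafilter on the indices $j$. The series $G$ with $G(X^{(j)})\to0$ along the ultrafilter form a prime ideal $\mathfrak p$, which contains all the $G_i$.

Choose $r$ maximal such that some $g_1,\dots,g_r\in\mathfrak p$ have an $r\times r$ Jacobian minor $\Delta\notin\mathfrak p$. We allow $r=0$, with $\Delta=1$. We may assume that the minor uses $X_1,\dots,X_r$ and that the $g_i$ have coefficients in $\mathcal O$. For $l>r$, define the derivation

$$D_lG=\det\frac{\partial(g_1,\dots,g_r,G)}{\partial(X_1,\dots,X_r,X_l)}.$$

It annihilates the $g_i$, and $D_l\mathfrak p\subset\mathfrak p$ by the maximality of $r$.

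Take a maximal ideal $\mathfrak m\supset\mathfrak p$ with $\Delta\notin\mathfrak m$. By the formal implicit function theorem,

$$L[[X-\xi]]/(g_1,\dots,g_r)\cong L[[X_{r+1}-\xi_{r+1},\dots,X_m-\xi_m]].$$

On this ring $D_l$ acts as $\Delta\,\partial/\partial X_l$, and $\Delta$ is a unit. The ideal generated by $\mathfrak p$ is thus proper and closed under all partial derivatives. In characteristic zero it must be zero. By faithful flatness of completion, $\mathfrak pA_{\mathfrak m}=(g_1,\dots,g_r)A_{\mathfrak m}$. Since $\mathfrak p$ is finitely generated, there is $E\notin\mathfrak p$ such that

$$E\,\mathfrak p\subset(g_1,\dots,g_r).\tag{15}$$

Along the ultrafilter, $g_i(X^{(j)})\to0$, whereas $\Delta(X^{(j)})$ and $E(X^{(j)})$ stay away from zero. Hensel's lemma, applied in the first $r$ variables, gives common zeros $Y^{(j)}\in\mathcal O^m$ of the $g_i$ with $Y^{(j)}-X^{(j)}\to0$. For $j$ in a set of the ultrafilter, $E(Y^{(j)})\ne0$, so $Y^{(j)}\in Z$ by Eq. (15). This is a contradiction. □

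The last lemma is the main step. It says that a short orbit determines every bounded analytic function on an almost invariant set. Let $\mathcal A(C_0)$ denote the real power series in $m$ variables whose coefficients are at most $C_0$ in absolute value.

**Lemma 7.** *For all positive integers $m,q$ there is $N=N(m,q)\ge q$ such that the following holds for every $C_0\ge1$ and all sufficiently small $h>0$, the threshold depending only on $m,q,C_0$.*

*Let $T$ have $m$ components in $\mathcal A(C_0)$, with $T(0)=0$. Let $y_0,\dots,y_N\in\mathbb R^m$ satisfy $\|y_s\|\le h$ and $\|y_{s+1}-T(y_s)\|\le h^N$. Then there is a closed set $S\subset\mathbb R^m$ containing $y_0$ such that every $y\in S$ with $\|y\|\le h$ satisfies:*

*(a) $\operatorname{dist}(T(y),S)\le h^q$;*

*(b) $|F(y)|\le h^q$ for every $F\in\mathcal A(C_0)$ with $\max_{s\le N}|F(y_s)|\le h^N$.*

**Proof.** We pass to an ultraproduct, a method used for approximation theorems by Becker et al. (1979). Suppose that the assertion fails for $m,q$. For each $N\ge q$, choose a counterexample $C_N,h_N,T_N,(y_{N,s})_{s\le N}$ with

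$$h_N\le\min\{1/(N+1),\ C_N^{-N}\}.$$

Fix a nonprincipal ultrafilter $\mathcal U$ on these $N$. "Almost all $N$" means all $N$ in some member of $\mathcal U$.

*The field.* For a real sequence $a=(a_N)$, put

$$v(a)=\lim_{\mathcal U}\frac{\log|a_N|}{\log h_N}\in[-\infty,\infty].$$

The sequences with $v>-\infty$, modulo those with $v=\infty$, form a valued field $\mathbb F$ of characteristic zero. This is the asymptotic field of Lightstone and Robinson (1975). Write $[a_N]$ for the class of $a$. We have $v([h_N])=1$ and $v([C_N])=0$.

The field is complete. Indeed, suppose that $v(a^{(j+1)}-a^{(j)})>j$ for all $j\ge1$. Let $J(N)$ be the largest $J\le N$ such that $|a_N^{(j+1)}-a_N^{(j)}|\le h_N^j$ for all $j<J$. Then $J(N)\to\infty$ along $\mathcal U$, and $a_N=a_N^{(J(N))}$ satisfies $v(a-a^{(j)})\ge j$ for every $j$.

*The series.* A sequence $F_N\in\mathcal A(C_N)$ defines

$$\bar F(X)=\sum_\alpha\big[F_{N,\alpha}h_N^{|\alpha|}\big]X^\alpha.$$

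The coefficient of $X^\alpha$ has valuation at least $|\alpha|$, so $\bar F\in A$. For $X=[X_N]\in\mathcal O^m$,

$$\bar F(X)=[F_N(h_NX_N)].\tag{16}$$

To see this, note that $\|h_NX_N\|\le h_N^{1/2}$ for almost all $N$, so the right side is defined. The identity holds for the truncations at any fixed degree $j$, and both remainders have valuation at least $j+1$.

Apply this construction to the components of $T_N$, and put $\tau=[h_N]^{-1}\bar T$. Since $T_N(0)=0$, the components of $\tau$ belong to $A$ and have coefficients in $\mathcal O$. Thus $\tau$ maps $\mathcal O^m$ into itself, and $G\circ\tau\in A$ whenever $G\in A$. The points $Y_s=[y_{N,s}/h_N]\in\mathcal O^m$ are defined for every $s\ge0$. Because $[h_N^N]=0$, they satisfy $Y_{s+1}=\tau(Y_s)$ exactly.

*The invariant set.* Let $I\subset A$ be the ideal of series that vanish at all the $Y_s$, and let $Z\subset\mathcal O^m$ be its zero set. If $G\in I$, then $G\circ\tau\in I$. Therefore $\tau(Z)\subset Z$.

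Choose finitely many generators $G_i$ of $I$, and take $b$ from Lemma 6 with $a=q+1$. Choose polynomials $H_i$ such that all coefficients of $G_i-H_i$ have valuation at least $b+1$. Representing their finitely many coefficients by real sequences gives real polynomials $H_{i,N}$. Define

$$S_N=\{y\in\mathbb R^m:\ |H_{i,N}(y/h_N)|\le h_N^b\text{ for all }i\}.$$

If $[X_N]\in Z$, then $v(H_i([X_N]))\ge b+1$, so $h_NX_N\in S_N$ for almost all $N$. In particular, $y_{N,0}\in S_N$ for almost all $N$.

*The contradiction.* For these $N$, the closed set $S_N$ cannot have the asserted properties. Hence some $z_N\in S_N$ with $\|z_N\|\le h_N$ violates (a) or (b). Put $X=[z_N/h_N]$. Then all $v(G_i(X))\ge b$, so there is $X'=[X_N']\in Z$ with $v(X-X')\ge q+1$.

Since $\tau(X')\in Z$, we have $T_N(h_NX_N')\in S_N$ for almost all $N$. By Eqs. (14) and (16), this point is within $h_N^q$ of $T_N(z_N)$ for almost all $N$. So (a) holds for almost all $N$.

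It follows that (b) fails for almost all $N$, with witnesses $F_N$. By Eq. (16), $\bar F(Y_s)=0$ for every $s$. Hence $\bar F\in I$ and $\bar F(X')=0$. Eq. (14) now gives $v([F_N(z_N)])\ge q+1$, which contradicts $|F_N(z_N)|>h_N^q$. □

## Appendix B

For a dimension $m$, define

$$q=\lceil3(K+1)/\kappa^3\rceil,\qquad N=N(m,q),\qquad n_0(m,\kappa,K)=D=N+2.$$

Note that $D\ge q\ge6/\kappa$. For a window with $0<\rho<1$ and $n\ge D$, put $h=\rho^{\kappa/3}$. Then

$$R\ge h^{1/2},\qquad\sigma\le h^D.\tag{17}$$

**Proof of Theorem 1.** If $\rho=0$, then $\theta_0$ is a fixed point and Eq. (11) gives the result. Let $\rho>0$. The constants below do not depend on $n$ or on the window. Since $\rho\le R\le\eta$, we can make $h$ as small as needed by decreasing $\eta$.

By Eq. (8), $\rho/2\le\|U(\theta_0)\|\le2\rho$. Let $\theta^\infty$ be the limit of the exact EM sequence from $\theta_0$. If $L\ge1$ is a local Lipschitz constant of $M$, induction on $s\le n$ gives

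$$\|\theta_s-M^s(\theta_0)\|\le sL^s\sigma\le(2L\rho)^n\le\rho.$$

Lemma 4 therefore yields

$$\psi(\theta_0)\le Ch^3,\qquad\|\theta_s-\theta^\infty\|\le Ch^3\quad(s\le n).\tag{18}$$

In particular, the window lies in $B$.

We write the rest of the argument in coordinates, so that it also applies to Theorem 3. A *chart of dimension $m$* consists of real analytic maps $\Phi$ and $M_0$, from a neighborhood of $0\in\mathbb R^m$ into $\mathbb R^d$ and $\mathbb R^m$, and points $x_0,\dots,x_N\in\mathbb R^m$. Both maps must extend holomorphically, with bound $C$, to a complex ball of radius $c$ about $0$ that contains the $x_s$. For real $x$ in this ball we require

$$\Phi(0)=\theta^\infty,\qquad M_0(0)=0,\qquad\|\Phi(x)-\theta^\infty\|\ge c\|x\|,$$

and

$$\begin{gathered}\|\theta_s-\Phi(x_s)\|\le h^D,\qquad\|x_{s+1}-M_0(x_s)\|\le h^D,\\ \|M(\Phi(x))-\Phi(M_0(x))\|\le h^D\quad\text{if }\|x\|\le h^2.\end{gathered}\tag{19}$$

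For the present theorem take $m=d$, $\Phi(x)=\theta^\infty+x$, $M_0(x)=M(\theta^\infty+x)-\theta^\infty$ and $x_s=\theta_s-\theta^\infty$.

*A set on which $P$ is small.* Given a chart, put

$$\varphi(y)=\Phi(hy),\qquad T(y)=h^{-1}M_0(hy),\qquad y_s=x_s/h.$$

The map $T$ is bounded on the complex unit polydisc, uniformly in $h$. Hence its components lie in $\mathcal A(C_0)$ for a fixed $C_0\ge2$. By Eqs. (18) and (19), $\|y_s\|\le Ch^2\le h$ and $\|y_{s+1}-T(y_s)\|\le h^N$. Let $S$ be the set given by Lemma 7.

Let $F$ satisfy the constraint in Eq. (12). The map $\varphi$ sends the unit polydisc into the complex ball of radius $Ch\le R/4$ about $\theta_0$. Thus $F\circ\varphi\in\mathcal A(2)$. Moreover, by Eqs. (17) and (19),

$$|F(\varphi(y_s))|\le\sigma+8h^D/R\le h^N\qquad(s\le N).$$

Property (b) gives

$$P(\varphi(y))\le h^q\qquad(y\in S,\ \|y\|\le h).\tag{20}$$

*An almost stationary point in this set.* We use the idea of the fixed point theorem of Caristi (1976). Put $V(\theta)=\|\theta-\theta^\infty\|+2\psi(\theta)$. By Eq. (10), $V$ is Hölder continuous with exponent $\kappa$, and

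$$V(M(\theta))\le V(\theta)-\|U(\theta)\|.\tag{21}$$

Let $y$ minimize $V\circ\varphi$ on the compact set $S\cap\{\|y\|\le h\}$, and put $z=\varphi(y)$. Comparison with $y_0$ gives

$$ch\|y\|\le V(z)\le V(\theta_0)+Ch^{\kappa D}\le Ch^3.$$

Hence $\|y\|\le Ch^2$ and $\|T(y)\|\le Ch^2$.

By property (a), there is $y'\in S$ with $\|y'-T(y)\|\le h^q$. It satisfies $\|y'\|\le h$, so it competes in the minimization. By Eq. (19),

$$\|\varphi(y')-M(z)\|\le Ch^{q+1}+h^D\le h^q.$$

Minimality and Eq. (21) now give

$$V(z)\le V(\varphi(y'))\le V(M(z))+Ch^{\kappa q}\le V(z)-\|U(z)\|+Ch^{\kappa q}.$$

Thus $\|U(z)\|\le Ch^{\kappa q}$.

*The extrapolant.* The point $z$ lies in $B$. By Eq. (20) and Lemma 5, $\|U(\hat\theta)\|\le Ch^{\kappa q}$. Since $\|\hat\theta-\theta^*\|\le2\eta$, Eq. (11) applies and gives

$$e(\hat\theta)\le Ch^{\kappa^2q}=C\rho^{\kappa^3q/3}\le C\rho^{K+1}.$$

Also $\rho\le Ce(\theta_0)$ by Eq. (11). For small $\eta$, both bounds in Eq. (7) follow. □

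**Proof of Corollary 2.** (i) Put $f_t=\ell(\theta^*)-\ell(\theta^{(t)})$ and $\rho_t=\|U(\theta^{(t)})\|$. For large $t$, Eqs. (5) and (6) give

$$f_t-f_{t+1}\ge c\rho_t^2\ge cf_t^2.$$

Hence $f_t=O(1/t)$ and $\rho_t=O(t^{-1/2})$. For the stated window lengths, $n\to\infty$ and $R=\rho_t^{1/n}\to0$. Theorem 1 therefore applies, for each order, at all large $t$. Taking order $2K+1$ gives the asserted bound. Finally, $\|\hat\theta^{(t)}-\theta^{(t)}\|\le R\to0$.

(ii) As long as Theorem 1 applies,

$$e(z_{j+1})\le e(z_j)^K,\qquad\|z_{j+1}-z_j\|\le\|U(z_j)\|^{1/n}\le\{Ce(z_j)\}^{1/n}.$$

The sum $\sum_j\{Ce(z_0)^{K^j}\}^{1/n}$ tends to zero with $e(z_0)$. For $z_0$ close enough to $\theta^*$, induction shows that the theorem applies at every step. The sequence is Cauchy, and its limit lies in $\Theta^*$. □

**Proof of Theorem 3.** (i) The limit $\theta^\infty$ now equals $\theta^*$. By the proof of Theorem 1, it suffices to construct a chart of dimension $m$ for the window at each large $t$, with constants independent of $t$. We use a polynomial approximation of the center manifold.

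Let $J$ be the Jacobian matrix of $M$ at $\theta^*$, and let $H=-\nabla^2\ell(\theta^*)$, which is positive semidefinite. The leading terms of Eq. (5) give

$$x^THx-(Jx)^TH(Jx)\ge c\|(J-I)x\|^2,\qquad\|Hx\|\le C\|(J-I)x\|.$$

It follows that $W_0=\ker(J-I)$ equals $\ker H$ and has dimension $m$. Summing the first inequality over $x,Jx,J^2x,\dots$ shows that $J^t\to0$ on $W_1=\operatorname{range}(J-I)$. Therefore $\mathbb R^d=W_0\oplus W_1$, and $J_1=J|_{W_1}$ has spectral radius less than one. Eq. (9) excludes geometric convergence, so $m\ge1$.

Write $\theta=\theta^*+x+w$ with $x\in W_0$ and $w\in W_1$. For a polynomial map $\pi:W_0\to W_1$ with $\pi(x)=O(\|x\|^2)$, put

$$\Phi(x)=\theta^*+x+\pi(x),\qquad\zeta(\theta)=w-\pi(x).$$

Let $M_0(x)$ be the $W_0$-component of $M(\Phi(x))-\theta^*$. We can choose $\pi$ so that

$$M(\Phi(x))-\Phi(M_0(x))=\zeta(M(\Phi(x)))=O(\|x\|^D).\tag{22}$$

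Indeed, for $\pi=0$ this expression is $O(\|x\|^2)$. Adding to $\pi$ a homogeneous term $\pi_j$ of degree $j\ge2$ changes it by $(J_1-I)\pi_j+O(\|x\|^{j+1})$. Since $J_1-I$ is invertible, the terms of degree less than $D$ can be removed one degree at a time.

Choose a norm on $W_1$ in which $J_1$ is a strict contraction, and put $h_t=\|U(\theta^{(t)})\|^{\kappa/3}$. Lemma 4 gives $\|\theta^{(t)}-\theta^*\|\le Ch_t^3$. By Eq. (22), there is $\lambda<1$ such that, for large $t$,

$$\|\zeta(\theta^{(t+1)})\|\le\lambda\|\zeta(\theta^{(t)})\|+Ch_t^{3D}.$$

Eq. (9) gives $h_{t+1}/h_t\to1$. Dividing the last inequality by $h_{t+1}^{3D}$ therefore shows that

$$\|\zeta(\theta^{(t)})\|=O(h_t^{3D}).\tag{23}$$

Let $x_s$ be the $W_0$-component of $\theta^{(t+s)}-\theta^*$. Eqs. (22) and (23) imply Eq. (19) for all large $t$. The other requirements of a chart are immediate, and part (i) follows.

(ii) Put $r=\|\theta^{(t)}-\theta^*\|$. Then $cr^\gamma\le\rho\le Cr$, and $r=o(R)$ because $n>\gamma$. In particular, the window and $\theta^*$ lie in $B$ for large $t$.

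The construction above works for any $D$. Take $D$ so large that $\|\theta^{(t+s)}-\Phi(x_s)\|\le\rho^{n+1}$ for $s\le n$ and large $t$. Identify $W_0$ with $\mathbb R$. Since $\pi'(0)=0$, we have $|x_1-x_0|\sim\rho$. Also $u_{s+1}=(J+o(1))u_s$, and $J$ preserves the $W_0$-component. Hence

$$x_s=x_0+s(x_1-x_0)+o(\rho).$$

The nodes $x_0,\dots,x_{n-1}$ are thus of size $O(r)$ and at least $c\rho$ apart.

Let $F$ satisfy the constraint in Eq. (12). Then $F\circ\Phi$ is bounded by 2 on a complex disc of radius $cR$ about $0$, and by $2\sigma$ at the nodes. Lagrange interpolation at $0$, with Cauchy's estimate for the remainder, gives

$$|F(\theta^*)|\le C\sigma(r/\rho)^{n-1}+C(r/R)^n=C\rho r^{n-1}+Cr^n/\rho\le Cr^{n-\gamma}.$$

So $P(\theta^*)\le Cr^{n-\gamma}$. Lemma 5 with $z=\theta^*$ yields

$$c\|\hat\theta^{(t)}-\theta^*\|^\gamma\le\|U(\hat\theta^{(t)})\|\le Cr^{n-\gamma}.\qquad\square$$
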